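# Majorization as a Simulation Relation under Fast Control on a Compact Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a compact group of orthogonal maps of a finite-dimensional Euclidean space, and consider the relaxed control system given by a drift and fast control on $K$. For symmetric Lie algebras and affine drifts, Malvetti, Dirr, vom Ende, and Schulte-Herbrüggen showed that a state can simulate every state which it majorizes. We ask for which groups and drifts this is true, with majorization defined by convex hulls of orbits. It holds for all affine drifts if and only if every regular point has a unique nearest point on each orbit. Some non-polar groups satisfy this condition, and whenever it is violated, simulation fails for almost every constant drift. If only linear drifts are considered, the only additional groups are the real, complex, and quaternionic unit scalars. Finally, consider locally Lipschitz, linearly bounded drifts which become affine once $r$ linear observables are fixed. Simulation holds for all of them if and only if the nearest point condition holds and $r$ is less than the codimension of the set of non-zero non-regular points. For unitary control of a quantum system with at least three levels, the sharp bound is two observables.

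**Keywords.** Reduced control system, simulation relation, group majorization, polar representation

**MSC codes.** 93B03, 93C10, 34A60, 57S15, 52A20

## 1. Introduction

### 1.1. Motivation

When a compact group $K$ can be applied to a system arbitrarily fast, only the orbit of the state matters. Orbits are ordered by group majorization [5], that is, $a\preceq b$ if $a\in\operatorname{conv}(Kb)$. Malvetti, Dirr, vom Ende, and Schulte-Herbrüggen [18, Thm. 5.3] gave this order a dynamical meaning. If $K$ comes from a symmetric Lie algebra and the drift is affine, then any relaxed trajectory starting at $a$ is majorized at all times by some relaxed trajectory starting at $b$. Such a result allows one to discard most of the available velocities in an optimal control problem, as is done for cooling in [17].

The conclusion makes sense for any compact linear group and any drift, whereas the proof in [18] uses both the Weyl group and the fact that the drift is affine. We ask what is really responsible for it. The answer is the following property, which we call *unique alignment*:

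> **(U)** Every regular point has exactly one nearest point on each orbit.

Here regular means lying on a principal orbit. For the relaxed system of Section 2 we prove three equivalences.

1. Simulation holds for all **affine** drifts if and only if (U) holds (Theorem 4.1).
2. It holds for all **linear** drifts if and only if (U) holds or $K$ is the group of unit scalars on $\mathbb R^n$, $\mathbb C^n$, or $\mathbb H^n$ (Theorem 4.3).
3. It holds for all locally Lipschitz, linearly bounded drifts which are **nonlinear in at most $r$ linear observables** if and only if (U) holds and $r<d(K)$. Here $d(K)$ is the codimension of the set of non-zero non-regular points (Theorem 4.5).

The third statement is new already for symmetric Lie algebras, where it detects root multiplicities. Real symmetric and complex Hermitian matrices of size at least three have the same Weyl group, but they tolerate one and two observables, respectively.

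We know of no earlier version of the simulation theorem outside the setting of [18]. The closest work concerns static properties of majorization. Gichev [7, Thm. 1] showed that the convex hulls of orbits form a semigroup under addition exactly for polar groups whose Weyl group is generated by reflections. Larotonda and Tam [16, Thm. 6.1] showed that the same groups are those which give Eaton triples. Condition (U) appears in [7, Thm. 2], where it characterizes reflection groups among finite groups; see also Mixon and Qaddura [19]. Simulation holds for a strictly larger class than the one in [7, 16], including irreducible non-polar groups. We do not list all groups satisfying (U), but we do determine those which are connected, simple, and irreducible.

As an illustration, let a three-level system relax towards $\sigma=\operatorname{diag}(\frac12,\frac12,0)$ according to $\rho'=f(\rho)(\sigma-\rho)$, under fast unitary control. Let $x,y,z$ be the expectation values of the Pauli matrices on the first two levels. For the rate $f=(1+x^2+z^2)^{-1}$, a majorizing state can always simulate a majorized one. For $f=(1+x^2+y^2+z^2)^{-1}$ this is false. The details are given in Section 6.

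### 1.2. Outline

Section 1.3 fixes notation and gives examples of groups. The control systems and the notion of simulation are defined in Section 2.

In Section 3 we translate simulation into an inequality for the Hamiltonian. Under (U) this gives an exact criterion for each locally Lipschitz, linearly bounded drift, see Proposition 3.3. The three equivalences are proven in Section 4.

Section 5 applies them to symmetric Lie algebras, non-polar groups, local unitary groups, and simple groups. Section 6 treats the three-level example, and Appendix A contains a lemma on nearest points.

### 1.3. Compact Linear Groups

Throughout, $V$ is a finite-dimensional Euclidean space and $K\subseteq\mathrm O(V)$ is a closed subgroup, possibly disconnected. Its Lie algebra is $\mathfrak k$, and the quotient map is $\pi:V\to V/K$.

The stabilizer $K_x$ acts on the normal space $N_x=(\mathfrak kx)^\perp$. Let $E_x\subseteq N_x$ be the orthogonal complement of the vectors fixed by $K_x$; in particular $x\perp E_x$. The point $x$ is *regular* if $E_x=0$, that is, if $K_x$ fixes $N_x$ pointwise.

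We use the following standard consequences of the slice theorem [2]. The regular points form an open dense set, and their stabilizers are conjugate. A point $x$ is regular if and only if $\pi$ is injective on a neighborhood of $x$ in $N_x$. The set $\Sigma$ of non-regular points is a finite union of submanifolds, and the one through $x$ has codimension $\dim E_x$. We set
$$d(K)=\min\{\dim E_x: x\in\Sigma,\ x\ne0\},\qquad \min\emptyset=\infty .$$

Let $\widehat K=\operatorname{conv}K\subseteq\operatorname{End}(V)$ and $P(b)=\widehat Kb=\operatorname{conv}(Kb)$, so that $a\preceq b$ means $a\in P(b)$. Further let
$$h(x,y)=\max_{k\in K}\langle x,ky\rangle,\quad M(x,y)=\{q\in Ky:\langle x,q\rangle=h(x,y)\},\quad F(x,y)=\operatorname{conv}M(x,y).$$
The function $h$ is symmetric. The set $M(x,y)$ consists of the points of $Ky$ nearest to $x$, and $F(x,y)$ is the face of $P(y)$ exposed by $x$. Thus (U) says that $M(x,y)$ is a single point whenever $x$ is regular. Note that this property depends only on the orbits of $K$.

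Differentiating at a maximum gives $M(x,y)\subseteq N_x$. Hence
$$K_x\text{ fixes every point of }M(x,y)\text{ if }x\text{ is regular.}\tag{1.1}$$

**Example 1.1 (Symmetric Lie algebras).** Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a semisimple orthogonal symmetric Lie algebra, and let $K$ be the associated connected group acting on $V=\mathfrak p$. Fix a maximal Abelian subspace $\mathfrak a\subseteq\mathfrak p$. If $x\in\mathfrak a$ is regular, then $N_x=\mathfrak a$, so $M(x,y)$ lies in the Weyl orbit $Ky\cap\mathfrak a$. The only maximizer of $\langle x,\cdot\rangle$ on this orbit is its point in the closed chamber of $x$. Hence (U) holds.

For general $x\in\mathfrak a$, the space $N_x$ is the sum of $\mathfrak a$ and the root spaces $\mathfrak p_\alpha$ with $\alpha(x)=0$. Its $K_x$-fixed vectors form the common kernel of these roots in $\mathfrak a$, cf. [12, Ch. VII]. So $\dim E_x$ takes its least positive value at a generic point of a wall. Writing $m_\alpha=\dim\mathfrak p_\alpha$, we get
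$$d(K)=1+\min_{\alpha\text{ indivisible}}(m_\alpha+m_{2\alpha})\quad\text{if }\dim\mathfrak a\ge2,$$
and $d(K)=\infty$ if $\dim\mathfrak a=1$.

**Example 1.2 (One-sided control).** Let $K=\mathrm U(n)$ act on $V=\mathbb C^{n\times m}$ from the left, where $2\le m\le n$. The regular points are the matrices of rank $m$, so $d(K)=2(n-m+1)$. Since $\widehat K$ is the set of contractions, $a\preceq b$ means $a^*a\le b^*b$ in the Loewner order.

The quantity $\operatorname{Re}\operatorname{tr}(kyx^*)$ is maximal exactly when $kyx^*=(xy^*yx^*)^{1/2}$. If $x$ is regular, then $x^*$ has a right inverse, and this equation determines $ky$. Hence (U) holds.

**Example 1.3 (Hopf groups).** We call $K$ a *Hopf group* if, up to isometry, $V=\mathbb F^n$ with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $K$ consists of the unit scalars. For $n\ge2$ property (U) fails, since $e_1$ is regular and $M(e_1,e_2)=Ke_2$.

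## 2. Control Systems

A *drift* will always be a locally Lipschitz vector field $X$ on $V$ satisfying $|X(x)|\le C(1+|x|)$ for some constant $C$. For connected $K$, fast control is described by
$$p'=X(p)+u(t)p,\qquad u\in L^1([0,T],\mathfrak k).\tag{A}$$

### 2.1. Relaxed System

A general group has no analogue of the subspace $\mathfrak a$, so we remove the controls by passing to a moving frame. Put $X^k=k^{-1}\circ X\circ k$. For every compact $K$ we define the *relaxed system*
$$x'\in D(x):=\operatorname{conv}\{X^k(x):k\in K\}.\tag{C}$$
Its solutions are absolutely continuous paths which satisfy the inclusion almost everywhere.

The map $D$ is locally Lipschitz and linearly bounded, with compact convex values. Hence the solutions on $[0,T]$ starting in a compact set form a compact set in the uniform topology [1, Ch. 2]. Since $D(kx)=kD(x)$, the group $K$ maps solutions to solutions.

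The next statement only serves to connect (C) with the systems of [18].

**Proposition 2.1.** *Let $K$ be connected. On $[0,T]$, the projections to $V/K$ of the solutions of (C) form the uniform closure of the projections of the solutions of (A). In Example 1.1 they coincide with the projections of the solutions of the relaxed reduced system on $\mathfrak a$ defined in [18, Sec. 2.1].*

*Proof.* If $p$ solves (A) and $k'=uk$ with $k(0)=\mathbb 1$, then $x=k^{-1}p$ solves $x'=X^{k(t)}(x)$. Conversely, every solution of this equation with smooth $k(\cdot)$ gives a solution $p=kx$ of (A).

As $K$ is connected, measurable $K$-valued functions are almost everywhere limits of smooth ones. By the relaxation theorem [1, Ch. 2.4, Thm. 2], the solutions with smooth $k(\cdot)$ are therefore dense among the solutions of (C). Compactness gives the first claim.

By [18, Thms. 3.8 and 3.14], solutions of (A) project to solutions of the reduced system, and the latter have arbitrarily accurate lifts. Relaxation and compactness show that the relaxed reduced system yields the same closure. ∎

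### 2.2. Simulation

**Definition 2.2.** A drift is *simulating* if, for every solution $a:[0,T]\to V$ of (C) and every $b_0\succeq a(0)$, there is a solution $b$ of (C) with $b(0)=b_0$ and $a(t)\preceq b(t)$ for all $t\in[0,T]$.

By concatenation the same then holds on $[0,\infty)$. In Example 1.1, Kostant's convexity theorem [14] identifies $\preceq$ on $\mathfrak a$ with the Weyl order. Thus [18, Thm. 5.3] says that affine drifts are simulating for symmetric Lie algebras. We will recover this result without using it.

## 3. A Hamiltonian Criterion

The Hamiltonian of (C) is the continuous function
$$H(x,\xi)=\max_{v\in D(x)}\langle\xi,v\rangle=\max_{k\in K}\langle k\xi,X(kx)\rangle .$$
It satisfies $H(kx,k\xi)=H(x,\xi)$. We measure the failure of majorization by
$$\Phi(y,b)=\tfrac12\operatorname{dist}(y,P(b))^2=\min_{S\in\widehat K}\tfrac12|y-Sb|^2 .$$
Note that $a\in P(b)$ is the point of $P(b)$ nearest to $a+\lambda$ if and only if $a\in F(\lambda,b)$.

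### 3.1. Necessity

Let $S=\sum_it_ik_i\in\widehat K$ be a convex combination with all $t_i>0$. If $Sb\in F(\lambda,b)$, then $\langle\lambda,k_ib\rangle=h(\lambda,b)$ for every $i$, that is,
$$k_ib\in M(\lambda,b)\quad\text{and}\quad k_i^{-1}\lambda\in M(b,\lambda).\tag{3.1}$$
For $a\in F(\lambda,b)$ we define the non-empty compact convex set
$$\Gamma(a,\lambda,b)=\{S^\top\lambda: S\in\widehat K,\ Sb=a\}.$$
By (3.1) it is contained in $F(b,\lambda)$.

**Lemma 3.1.** *Let $X$ be simulating, let $a\in F(\lambda,b)$, and let $\mu$ be an extreme point of $\Gamma(a,\lambda,b)$. Then $H(a,\lambda)\le H(b,\mu)$.*

*Proof.* First suppose that $\Phi$ is differentiable at $(a+\lambda,b)$. For every $S\in\widehat K$ with $Sb=a$, the function $(y,z)\mapsto\frac12|y-Sz|^2$ touches $\Phi$ from above at this point. Hence the gradient of $\Phi$ there is $(\lambda,-\mu)$.

Choose $k$ with $\langle\lambda,X^k(a)\rangle=H(a,\lambda)$. Let $a(t)$ be the integral curve of $X^k$ starting at $a$, and let $b(t)\succeq a(t)$ be a solution starting at $b$. Then
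$$\Phi(a(t)+\lambda,b(t))\le\tfrac12|\lambda|^2=\Phi(a+\lambda,b).$$
Expanding to first order gives
$$tH(a,\lambda)\le\langle\mu,b(t)-b\rangle+o(t)\le tH(b,\mu)+o(t),$$
which proves the claim in this case.

In general we use Clarke's formula [3, Thm. 2.1] for a minimum of smooth functions over a compact set. It states that the convex hull of all limits of gradients, taken at nearby points of differentiability, equals the convex hull of the gradients of the minimizing functions. At $(a+\lambda,b)$ the latter set is $\{\lambda\}\times(-\Gamma(a,\lambda,b))$.

Its extreme point $(\lambda,-\mu)$ is therefore a limit of gradients $(\lambda_n,-\mu_n)=\nabla\Phi(y_n,b_n)$ with $(y_n,b_n)\to(a+\lambda,b)$. The first case gives $H(y_n-\lambda_n,\lambda_n)\le H(b_n,\mu_n)$, and we pass to the limit. ∎

**Remark 3.2.** The proof uses only initial states arbitrarily close to $(a,b)$, and the solution $b(\cdot)$ may depend on the time $t$ at which majorization is required. Hence all negative results below persist if one asks for majorization at the final time only.

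### 3.2. Sufficiency

Under (U) the necessary condition simplifies and becomes sufficient. The majorizing solution is constructed by the extremal shift method of Krasovskii and Subbotin [15].

**Proposition 3.3.** *Assume (U). A drift $X$ is simulating if and only if*
$$H(a,\lambda)\le H(b,\lambda)\quad\text{whenever $b$ is regular and }a,b\in F(\lambda,b).\tag{3.2}$$

*Proof.* If $b$ is regular and $b\in F(\lambda,b)$, then $M(b,\lambda)=\{\lambda\}$ by (U). Hence $\Gamma(a,\lambda,b)=\{\lambda\}$, and necessity follows from Lemma 3.1.

Now assume (3.2), and fix a solution $a(\cdot)$ on $[0,T]$ and any $b_0\in V$. By Grönwall's inequality, some open ball $B$ about the origin contains all solutions on $[0,T]$ starting at $a(0)$ or $b_0$. Let $L$ be a Lipschitz constant of $X$ on $B$.

We claim that for all $y,b\in B$ there is a minimizer $S$ in the definition of $\Phi(y,b)$ such that $\lambda=y-Sb$ satisfies
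$$H(y,\lambda)\le H(b,S^\top\lambda)+2L\,\Phi(y,b).\tag{3.3}$$
First let $b$ be regular, and let $S=\sum_it_ik_i$ be any minimizer, with all $t_i>0$. Then $Sb\in F(\lambda,b)$. By (3.1) and (U) the vectors $k_i^{-1}\lambda$ coincide, so $S^\top\lambda=k_1^{-1}\lambda$. Applying (3.2) to the regular point $k_1b$ gives
$$H(y,\lambda)-L|\lambda|^2\le H(Sb,\lambda)\le H(k_1b,\lambda)=H(b,S^\top\lambda),$$
which is (3.3). For arbitrary $b$, approximate by regular points and take a convergent subsequence of minimizers. This proves the claim.

Divide $[0,T]$ into steps of length $\tau$ and put $y_j=a(j\tau)$. Suppose that a solution starting at $b_0$ has been constructed up to time $j\tau$, with endpoint $b_j$. Choose $S_j,\lambda_j$ for the pair $(y_j,b_j)$ as in (3.3). During the next step follow a vector field $X^k$ with
$$\langle S_j^\top\lambda_j,X^k(b_j)\rangle=H(b_j,S_j^\top\lambda_j).$$
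Write $\Phi_j=\Phi(y_j,b_j)$. With error terms uniform in $j$, we obtain
$$\begin{aligned}
\Phi_{j+1}&\le\tfrac12|y_{j+1}-S_jb_{j+1}|^2\\
&=\Phi_j+\langle\lambda_j,y_{j+1}-y_j\rangle-\langle S_j^\top\lambda_j,b_{j+1}-b_j\rangle+O(\tau^2)\\
&\le\Phi_j+\tau\big(H(y_j,\lambda_j)-H(b_j,S_j^\top\lambda_j)\big)+O(\tau^2)\\
&\le(1+2L\tau)\Phi_j+O(\tau^2).
\end{aligned}$$
Hence $\Phi_j\le e^{2Lj\tau}\Phi_0+O(\tau)$. As $\tau\to0$, a subsequence of these solutions converges uniformly to a solution $b$ of (C), and
$$\operatorname{dist}\big(a(t),P(b(t))\big)\le e^{Lt}\operatorname{dist}\big(a(0),P(b_0)\big).$$
The right-hand side vanishes if $a(0)\preceq b_0$. ∎

In practice it is enough to check a maximum principle on faces.

**Corollary 3.4.** *Assume (U). A drift $X$ is simulating if, for all $\lambda\ne0$, all $b$, and all $a\in F(\lambda,b)$,*
$$\langle\lambda,X(a)\rangle\le\max_{q\in M(\lambda,b)}\langle\lambda,X(q)\rangle.\tag{3.4}$$

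*Proof.* We verify (3.2), which is trivial for $\lambda=0$. Let $k\in K$. Since $ka\in F(k\lambda,b)$, there is $g\in K$ with $gb\in M(k\lambda,b)$ and $\langle k\lambda,X(ka)\rangle\le\langle k\lambda,X(gb)\rangle$. Now $g^{-1}k\lambda\in M(b,\lambda)=\{\lambda\}$. So the right-hand side equals $\langle g\lambda,X(gb)\rangle$, which is at most $H(b,\lambda)$. ∎

## 4. Characterization

### 4.1. Affine Drifts

**Theorem 4.1 (Affine drifts).** *If (U) holds, then every affine drift is simulating. If (U) fails, then for Lebesgue almost every $c\in V$ none of the drifts $X(x)=c-\gamma x$, $\gamma\in\mathbb R$, is simulating.*

*Proof.* Affine drifts satisfy (3.4), which proves the first statement.

Suppose that $\lambda$ is regular and $M(\lambda,b)$ contains two distinct points. Their midpoint $a$ lies in $F(\lambda,b)$, but not in $Kb$ because $|a|<|b|$. Let $\mu$ be an extreme point of $\Gamma(a,\lambda,b)$ and write
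$$a=\sum_it_ik_ib,\qquad\mu=\sum_it_ik_i^{-1}\lambda,\qquad t_i>0,\quad\sum_it_i=1.$$
The vectors $k_i^{-1}\lambda$ are not all equal. Otherwise each $k_ik_1^{-1}$ would lie in $K_\lambda$, and so it would fix $k_1b$ by (1.1) and (3.1). This would give $a=k_1b$.

For $X(x)=c-\gamma x$ we have $H(x,\xi)=h(c,\xi)-\gamma\langle x,\xi\rangle$. Moreover $\langle a,\lambda\rangle=\langle b,\mu\rangle$. So if $X$ is simulating, Lemma 3.1 gives, for a suitable $g\in K$,
$$h(c,\lambda)\le h(c,\mu)=\sum_it_i\langle c,gk_i^{-1}\lambda\rangle .$$
It follows that all $gk_i^{-1}\lambda$ lie in $M(c,\lambda)$. They are subgradients at $c$ of the convex function $h(\cdot,\lambda)$, and two of them differ. Hence $c$ lies in the null set where this function is not differentiable. ∎

Multiplying $a$ and $b$ by the same positive number does not change $\Gamma(a,\lambda,b)$. By Remark 3.2, the failure therefore occurs arbitrarily close to the origin.

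### 4.2. Linear Drifts

For bilinear systems the constant drifts used above are not available. Instead we apply Lemma 3.1 twice, exchanging the roles of $b$ and $\lambda$, and obtain two opposite inequalities.

**Lemma 4.2.** *Assume that every linear drift is simulating. Let $\lambda$ and $b$ be regular points such that $M(\lambda,b)$ has more than one element, and put $W=\operatorname{span}(Kb)$. Then $\lambda\perp W$, and $K$ acts simply transitively on the unit sphere of $W$.*

*Proof.* The group is non-trivial, so $0$ is not regular and $\lambda,b\ne0$.

*Step 1: a norm inequality.* Let $a\in F(\lambda,b)$ and let $\mu$ be an extreme point of $\Gamma(a,\lambda,b)$. Lemma 3.1 for the drift $X(x)=\langle a,x\rangle\lambda$ gives
$$|\lambda|^2|a|^2\le\max_{k\in K}\langle k\mu,\lambda\rangle\langle a,kb\rangle .$$
By the Cauchy–Schwarz inequality,
$$|\lambda||a|\le|\mu||b|,\quad\text{with equality only if }a\in\mathbb R\,kb\text{ for some }k\in K.\tag{4.1}$$
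If in addition $a$ is an extreme point of $\Gamma(\mu,b,\lambda)$, then exchanging the roles of $b$ and $\lambda$ gives $|b||\mu|\le|a||\lambda|$. In that case equality holds in (4.1).

*Step 2: pairs which are extreme in both senses.* Let
$$Z=\{(kb,k^{-1}\lambda):k\in K,\ \langle\lambda,kb\rangle=h(\lambda,b)\},\qquad Q=\operatorname{conv}Z .$$
The two projections of $Q$ are $F(\lambda,b)$ and $F(b,\lambda)$. By (3.1), the fiber over $a$ is $\Gamma(a,\lambda,b)$ and the fiber over $\mu$ is $\Gamma(\mu,b,\lambda)$.

Both projections are injective on $Z$. Indeed, let $k,g$ be maximizers with $kb=gb$. Then $k^{-1}g\in K_b$ fixes $g^{-1}\lambda\in M(b,\lambda)$ by (1.1), so $k^{-1}\lambda=g^{-1}\lambda$. The other projection is treated in the same way, using that $\lambda$ is regular.

Let $G$ be a face of $F(\lambda,b)$ of positive dimension. Its preimage in $Q$ is a face of positive dimension. Inside this preimage choose a face $Q'$ of least positive dimension. Then the relative boundary of $Q'$ consists of extreme points of $Q$, and so it lies in $Z$.

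Any line through two points of $Q'$ meets this relative boundary in two distinct points. Hence both projections are injective on all of $Q'$. As $Q'$ is a face of $Q$, each of its points is therefore extreme in both fibers of $Q$ through it. By Step 1, $G$ contains a non-degenerate segment consisting of real multiples of points of $Kb$.

*Step 3: a restriction on faces.* We claim that for every $\xi\in V$,
$$F(\xi,b)\subseteq F(\lambda,b)\ \text{ and }\ \dim F(\xi,b)>0\quad\Longrightarrow\quad h(\xi,b)=0.\tag{4.2}$$
Every $a\in F(\xi,b)$ satisfies $h(\xi,a)=h(\xi,b)$. Apply this to the points $a=\pm s\,kb$, $s=|a|/|b|$, of the segment given by Step 2 for $G=F(\xi,b)$. The norm takes infinitely many values on a segment. So for one of the two signs, the equation $s\,h(\xi,\pm b)=h(\xi,b)$ holds for two values of $s$. This proves (4.2).

*Step 4: conclusion.* Let $\bar b=\int_Kkb\,dk$ be the Haar average of $b$. Then $F(\lambda+\bar b,b)=F(\lambda,b)$ and $h(\lambda+\bar b,b)=h(\lambda,b)+|\bar b|^2$. Applying (4.2) to $\lambda$ and to $\lambda+\bar b$ gives $h(\lambda,b)=0$ and $\bar b=0$.

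Since $\bar b=0$, we have $h(\xi,b)\ge0$ for all $\xi$, with equality exactly when $\xi\perp W$. Hence $\lambda\perp W$ and $F(\lambda,b)=P(b)$. Moreover $0$ is an interior point of $P(b)$ relative to $W$.

By (4.2), $F(\xi,b)$ is a single point for every non-zero $\xi\in W$. So the relative boundary of $P(b)$ lies in $Kb$, and thus every ray in $W$ meets $Kb$. This is transitivity on the sphere.

Finally, $K_b$ fixes $N_b\supseteq W^\perp$ pointwise. In particular $K_b\subseteq K_\lambda$, and $K_\lambda$ fixes $N_\lambda\supseteq W$ pointwise. Hence $K_b$ is trivial. ∎

**Theorem 4.3 (Linear drifts).** *Every linear drift is simulating if and only if (U) holds or $K$ is a Hopf group.*

*Proof.* Under (U) we apply Theorem 4.1. Let $K$ be a Hopf group, so that $P(b)=\{s\,kb:0\le s\le1,\ k\in K\}$. Let $X$ be linear and let $a(\cdot)$ be a solution with $a(0)\preceq b_0$. If $a(0)=0$, then $a\equiv0$ and any solution $b$ will do. Otherwise $a(0)=s\,kb_0$ with $0<s\le1$, and $b(t)=s^{-1}k^{-1}a(t)$ is a majorizing solution.

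Conversely, assume that every linear drift is simulating. Suppose first that $M(\lambda,b)$ is a single point for all regular $\lambda$ and $b$. Every orbit is a Hausdorff limit of regular orbits. So Lemma A.1, applied to the open set of regular points, gives (U).

Otherwise there are $\lambda,b,W$ as in Lemma 4.2. Then $K$ is diffeomorphic to a sphere, so it is isomorphic to $\mathrm O(1)$, $\mathrm U(1)$, or $\mathrm{Sp}(1)$. Up to isomorphism, each of these groups has only one real representation which is simply transitive on the unit sphere, namely $\mathbb F=\mathbb R$, $\mathbb C$, or $\mathbb H$. Thus $W\cong\mathbb F$.

Every $\lambda'\in W^\perp$ close to $\lambda$ is regular and so has trivial stabilizer. Hence $M(b,\lambda')=K\lambda'$ has more than one element. Lemma 4.2 for this pair gives $\operatorname{span}(K\lambda')\cong\mathbb F$. These subspaces span $W^\perp$. So $V$ is an orthogonal sum of copies of $\mathbb F$, and $K$ is a Hopf group. ∎

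### 4.3. Nonlinear Drifts

We say that a drift is *nonlinear in at most $r$ observables* if there is a linear map $\ell:V\to\mathbb R^r$ such that $X$ is affine on each fiber of $\ell$. The typical form is
$$X(x)=A(\ell x)\,x+c(\ell x).\tag{4.3}$$
For $r=0$ these are the affine drifts.

To verify (3.4) for such a drift, we decompose a state into orbit points without changing the observables. The next lemma is a relative of Westwick's convexity theorem for numerical ranges [20]. The link between such convexity and the avoidance of eigenvalue crossings is known from [11].

**Lemma 4.4.** *Assume (U), and assume that $\dim E_x>r$ for all $x\in\Sigma$. Let $\ell:V\to\mathbb R^r$ be linear and let $a\in P(b)$. Then*
$$a\in\operatorname{conv}\{q\in Kb:\ell q=\ell a\}.$$

*Proof.* The set $\Sigma+\operatorname{im}\ell^\top$ is a finite union of smooth images of manifolds of dimension less than $\dim V$, so it is a null set. Take $\xi$ outside it. For $n\in\mathbb N$, let $q_n$ maximize
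$$q\mapsto\langle\xi,q\rangle-n|\ell(q-a)|^2$$
on $P(b)$. The first-order condition says that $q_n\in F(\xi_n,b)$, where $\xi_n=\xi-2n\ell^\top\ell(q_n-a)$. By the choice of $\xi$ the point $\xi_n$ is regular. Hence $q_n\in Kb$ by (U).

Comparing $q_n$ with $a$ gives $\langle\xi,q_n-a\rangle\ge n|\ell(q_n-a)|^2$. So any limit point $q\in Kb$ of the sequence satisfies $\ell q=\ell a$ and $\langle\xi,q\rangle\ge\langle\xi,a\rangle$.

By density and compactness such a point $q$ exists for every $\xi\in V$. Thus no linear functional separates $a$ from the compact set $\{q\in Kb:\ell q=\ell a\}$. ∎

**Theorem 4.5 (Nonlinear drifts).** *Let $r\ge0$ be an integer. Every locally Lipschitz, linearly bounded drift which is nonlinear in at most $r$ observables is simulating if and only if (U) holds and $r<d(K)$.*

*Proof.* Assume (U) and $r<d(K)$. We verify (3.4). If $d(K)=\infty$, then every $\lambda\ne0$ is regular, so $F(\lambda,b)$ is a point and there is nothing to prove.

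If $d(K)<\infty$, then also $\dim E_0\ge d(K)$, because $E_x\subseteq E_0$ for all $x$. So Lemma 4.4 applies. It writes any $a\in F(\lambda,b)$ as a convex combination $\sum_it_iq_i$ with $t_i>0$, $q_i\in Kb$, and $\ell q_i=\ell a$. Then $q_i\in M(\lambda,b)$ and $X(a)=\sum_it_iX(q_i)$, which gives (3.4).

Conversely, (U) is necessary by Theorem 4.1. Suppose that $r\ge d(K)$, and choose $\lambda\in\Sigma\setminus\{0\}$ with $\dim E_\lambda=d(K)$. Let $\Pi$ be the orthogonal projection onto $E_\lambda$. The smooth bounded drift
$$X(x)=\frac{\lambda}{1+|\Pi x|^2}$$
is nonlinear in at most $r$ observables. We show that it is not simulating.

Put $b=\lambda+e$, where $e\in E_\lambda$ is non-zero and so small that $M(b,\lambda)=\{\lambda\}$. This is possible by the tubular neighborhood theorem. Averaging $b$ over $K_\lambda$ shows that $\lambda\in P(b)$. Since $h(\lambda,b)=\langle\lambda,b\rangle=|\lambda|^2$, we get $\lambda\in F(\lambda,b)$. Moreover $\Gamma(\lambda,\lambda,b)=\{\lambda\}$.

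Now $H(\lambda,\lambda)=|\lambda|^2$, whereas
$$H(b,\lambda)=\max_{k\in K}\frac{\langle k\lambda,\lambda\rangle}{1+|\Pi kb|^2}<|\lambda|^2 .$$
Indeed, the numerator reaches $|\lambda|^2$ only for $k\in K_\lambda$, and then $|\Pi kb|=|e|>0$. By Lemma 3.1, $X$ is not simulating. ∎

## 5. Consequences

### 5.1. Symmetric Lie Algebras

Combining Example 1.1 with Theorem 4.5 gives a sharp extension of [18, Thm. 5.3].

**Corollary 5.1.** *Consider a semisimple orthogonal symmetric Lie algebra of rank at least two. All drifts which are nonlinear in at most $r$ observables are simulating if and only if $r\le m_\alpha+m_{2\alpha}$ for every indivisible restricted root $\alpha$. In rank one every drift is simulating.*

For traceless self-adjoint matrices of size $n\ge3$ over $\mathbb R$, $\mathbb C$, and $\mathbb H$, the largest such $r$ is $1$, $2$, and $4$, respectively.

The complex case covers two common nonlinear equations for density matrices. Post-selected evolution $\rho'=\mathcal L\rho-\operatorname{tr}(\mathcal L\rho)\rho$ has $r=1$. A mean-field master equation $\rho'=\mathcal L_{\operatorname{tr}(B\rho)}\,\rho$, whose generator is a locally Lipschitz function of one complex order parameter, has $r\le2$. Both have the form (4.3) in terms of the traceless part of $\rho$. A cutoff in $\ell x$ makes them linearly bounded without changing them on density matrices.

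### 5.2. Non-Polar Groups

Recall that $K$ is *polar* if some subspace meets all orbits, and always orthogonally. Connected polar groups have the same orbits as the groups in Example 1.1, up to a trivial summand [4].

The group in Example 1.2 is not polar. Indeed, at a point $x$ with $x^*x=\mathbb 1$ the normal space is $\{xS:S=S^*\}$, and $xS'$ is normal to the orbit of $xS$ only if $[S,S']=0$. Nevertheless, Theorem 4.5 shows that the Loewner order of Gram matrices is a simulation relation for all drifts which are nonlinear in at most $2(n-m)+1$ observables. There are irreducible examples as well.

**Proposition 5.2.** *For $n\ge2$, the irreducible non-polar action of $\mathrm U(2)\times\mathrm{Sp}(n)$ on $\mathbb C^2\otimes\mathbb C^{2n}$ satisfies (U). Hence all affine drifts are simulating.*

*Proof.* For irreducibility and non-polarity see [10, Sec. 1]. Identify $V$ with $\mathbb H^n\oplus\mathbb H^n$. By [9, Sec. 3.5], the quotient of the unit sphere by $\mathrm{Sp}(n)$ is a five-dimensional hemisphere of radius $\frac12$. The commuting group $\mathrm{Sp}(2)$ acts on it as $\mathrm{SO}(5)$, fixing the pole.

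The subgroup $\mathrm U(2)$ acts as $\mathrm{SO}(2)\times\mathrm{SO}(3)$. So the quotient of the unit sphere by $K$ is an octant of the two-sphere of radius $\frac12$. This octant has unique shortest paths and diameter $\pi/4$. Hence the Euclidean cone over it, which is $V/K$, has unique shortest paths.

Let $x$ be regular. For $q\in M(x,y)$, the segment $[x,q]\subseteq N_x$ projects to a shortest path from $\pi(x)$ to $\pi(y)$. Since $\pi$ is injective near $x$ in $N_x$, distinct points $q$ give distinct paths. This proves (U). ∎

### 5.3. Local Unitary Control

For connected groups, (U) has consequences which are easy to test. The second one below is Kuiper's condition on osculating spaces, which was used for taut representations in [10].

**Lemma 5.3.** *Let $K$ be connected and assume (U).*

(i) *No set $M(\lambda,b)$ consists of exactly two points.*

(ii) *If $\langle\xi,Yp\rangle=\langle\xi,Y^2p\rangle=0$ for all $Y\in\mathfrak k$, then $\langle\xi,\cdot\rangle$ is constant on $Kp$.*

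*Proof.* A connected compact group acting on a vector space has no special exceptional orbits [2, Thm. IV.3.12], that is, $\dim E_x=1$ does not occur. So Lemma 4.4 applies with $r=1$.

(i): Let $a$ be the midpoint of the two points, and let $\ell$ separate them. Any convex decomposition of $a$ into points of $Kb$ uses only these two points. This contradicts Lemma 4.4.

(ii): By Taylor expansion and compactness, $|\langle\xi,q-p\rangle|\le C|q-p|^3$ for all $q\in Kp$. Fix $q_0\in Kp$, and put $a=(1-t)p+tq_0$ and $\ell=\langle p,\cdot\rangle$. Every $q\in Kp$ with $\ell q=\ell a$ satisfies $|q-p|^2=t|q_0-p|^2$. Hence Lemma 4.4 gives
$$t\,|\langle\xi,q_0-p\rangle|\le Ct^{3/2}|q_0-p|^3 .$$
Divide by $t$ and let $t\to0$. ∎

**Corollary 5.4.** *In each of the following cases, some linear drift and almost every constant drift fail to be simulating:*

(i) *local unitaries acting on $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_N}$, where $N\ge3$ and all $n_i\ge2$;*

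(ii) *local unitaries acting by conjugation on the traceless Hermitian operators of two qubits.*

*Proof.* Both groups have dimension greater than three, so neither is a Hopf group. By Theorems 4.1 and 4.3 it suffices to disprove (U).

(i): Take $p=e_1\otimes\dots\otimes e_1$ and $\xi=e_2\otimes\dots\otimes e_2$. Two local operators change at most two tensor factors, so the hypothesis of Lemma 5.3 (ii) holds. Its conclusion fails because $\xi\in Kp$.

(ii): Here $(R,S)\in\mathrm{SO}(3)^2$ acts on $\mathbb R^3\oplus\mathbb R^3\oplus\mathbb R^{3\times3}$ by $(u,v,T)\mapsto(Ru,Sv,RTS^\top)$. Let $T=\operatorname{diag}(3,2,1)$, $\lambda=(0,0,T)$, and $b=(e_1,0,T)$. A maximizer must satisfy $RTS^\top=T$, so $R=S$ is diagonal. Thus $M(\lambda,b)=\{(\pm e_1,0,T)\}$, contrary to Lemma 5.3 (i). ∎

In case (ii), Theorem 4.1 also shows that simulation fails on density matrices for the relaxation $\rho'=\sigma-\rho$, for almost every two-qubit state $\sigma$.

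### 5.4. Simple Groups

For irreducible actions of simple groups, the orbit structures considered in [18] turn out to be the only possible ones.

**Proposition 5.5.** *Let $K$ be a connected simple group acting irreducibly on $V$. The following are equivalent: all linear drifts are simulating; all affine drifts are simulating; $K$ is polar.*

*Proof.* A Hopf group is irreducible only for $n=1$, where (U) holds. So by Theorems 4.1 and 4.3, each of the first two statements is equivalent to (U). Connected polar groups satisfy (U) by [4] and Example 1.1.

Assume (U) and fix a regular point $x$. The closed convex cone $\{y:\langle x,y\rangle=h(x,y)\}$ meets every orbit exactly once. By irreducibility, $\langle x,y\rangle>0$ for all its non-zero points. Hence the quotient of the unit sphere by $K$ is contractible. So either it is a point, and then $K$ is polar, or it has non-empty boundary [8, Sec. 1.1].

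Gorodski, Kollross, and Wilking [8, Thm. 1.2 and Table 1] classified the representations of simple groups whose orbit space has boundary. The irreducible non-polar ones are listed below, each with a classical homogeneous holomorphic invariant $f$.

| Group | $V$ | $f$ |
|---|---|---|
| $\mathrm{SU}(n)$, $n\ge3$ | $S^2\mathbb C^n$ | determinant |
| $\mathrm{SU}(2n)$, $n\ge3$ | $\Lambda^2\mathbb C^{2n}$ | Pfaffian |
| $\mathrm E_6$ | $\mathbb C^{27}$ | cubic |
| $\mathrm{Sp}(3)$, $\mathrm{SU}(6)$, $\mathrm E_7$ | $\mathbb C^{14}$, $\mathbb C^{20}$, $\mathbb C^{56}$ | quartic |
| $\mathrm{Spin}(11)$, $\mathrm{Spin}(12)$ | $\mathbb C^{32}$ | quartic |

Following Kempf and Ness [13], let $p\ne0$ have minimal norm in $f^{-1}(1)$. For $Y\in\mathfrak k$, the curve $e^{itY}p$ stays in $f^{-1}(1)$. Minimality therefore gives $\langle ip,Yp\rangle=0$ for the real inner product. Moreover $\langle ip,Y^2p\rangle=-\langle iYp,Yp\rangle=0$.

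By Lemma 5.3 (ii) we get $ip\perp Kp$, which contradicts irreducibility over $\mathbb R$. So no entry of the table satisfies (U), and $K$ is polar. ∎

## 6. Worked Example

We return to the three-level system of Section 1.1, given by
$$\rho'=f(\rho)(\sigma-\rho),\qquad\sigma=\operatorname{diag}(\tfrac12,\tfrac12,0).$$
We identify $\rho$ with its traceless part, on which $\mathrm{SU}(3)$ acts by conjugation. Here $d(K)=3$. The rate $f=(1+x^2+z^2)^{-1}$ involves two observables, so the drift is simulating by Corollary 5.1.

Now let $f=(1+x^2+y^2+z^2)^{-1}$ and consider
$$\rho_a=\operatorname{diag}(\tfrac25,\tfrac25,\tfrac15)\preceq\rho_b=\operatorname{diag}(\tfrac12,\tfrac3{10},\tfrac15).$$
Both states have the simple smallest eigenvalue $\frac15$. Starting at $\rho_a$ without control we have $f=1$ throughout, and this eigenvalue equals $\frac15e^{-t}$. A majorizing solution starting at $\rho_b$ must therefore lower its smallest eigenvalue at an initial rate of at least $\frac15$.

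By first-order perturbation theory, the rate achieved at $\rho_b$ with the control $U\in\mathrm{SU}(3)$ is
$$f(U\rho_bU^*)\Big(\tfrac15-\langle Ue_3,\sigma Ue_3\rangle\Big).$$
The second factor is at most $\frac15$, with equality only if $U$ preserves the span of the first two levels. In that case $x^2+y^2+z^2=\frac1{25}$, so $f=\frac{25}{26}$. By compactness the maximal rate is strictly less than $\frac15$, and convex combinations cannot increase it. Hence $\rho_b$ cannot simulate $\rho_a$.

With the first choice of $f$, the controller avoids this loss by turning the Bloch vector of the first two levels onto the $y$-axis, where the rate does not depend on it. The third observable removes this possibility.

## Appendix A. Limits of Sets with Unique Nearest Points

The following lemma rests on the standard fact that shortest segments to a set can be extended as long as nearest points remain unique, cf. [6, Thm. 4.8].

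**Lemma A.1.** *Let $\Omega\subseteq V$ be open, and let non-empty compact sets $A_n$ converge to a compact set $A$ in the Hausdorff metric. If every point of $\Omega$ has a unique nearest point in each $A_n$, then it has a unique nearest point in $A$.*

*Proof.* Let $\delta_n$ and $\delta$ be the distance functions of $A_n$ and $A$. Let $y\in\Omega\setminus A$. Choose $s>0$ such that the closed ball of radius $2s$ about $y$ lies in $\Omega\setminus A$. For large $n$ it also misses $A_n$. In the interior of this ball, $\delta_n$ is continuously differentiable with $|\nabla\delta_n|=1$, by [6, Thm. 4.8].

Peano's theorem gives a gradient curve of $\delta_n$ of length $s$ starting at $y$. Its endpoint $y_n$ satisfies $|y_n-y|\le s$ and $\delta_n(y_n)=\delta_n(y)+s$. A limit point $y'$ of the sequence $y_n$ therefore satisfies $|y'-y|\le s$ and $\delta(y')=\delta(y)+s$.

For any point $q\in A$ nearest to $y$ we now have
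$$\delta(y')\le|y'-q|\le|y'-y|+|y-q|\le s+\delta(y)=\delta(y').$$
Equality holds throughout, which forces $q=y-\delta(y)(y'-y)/s$. So $q$ is unique. ∎
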